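\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newcommand{\rea}{\mathbb{R}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Hs}{\mathrm{H}}
\newcommand{\Sign}{\mathrm{Sign}}
\newcommand{\vs}{\varsigma}

\newtheorem{mythm}{\bf Theorem}
\newtheorem{myass}{\bf Assumption}
\newtheorem{mylem}{\bf Lemma}
\newtheorem{myrem}{\bf Remark}
\newenvironment{pf}[1]{\par\smallskip\noindent{\bf Proof of #1:}\ }{\hfill$\square$\par\smallskip}

\begin{document}

\title{A short proof of robust synchronization for an undirected network of boundary-controlled heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Pilloni, Pisano, Orlov and Usai showed that a sliding-mode boundary protocol with suitable gains synchronizes identical heat equations over a fixed, undirected, connected graph, in spite of matched disturbances with bounded derivative. This paper gives a short, self-contained proof of their theorem. As in their statement, the existence of a sufficiently regular closed-loop solution is a hypothesis. No strict Lyapunov functional is constructed. The basic energy inequality shows that the boundary disagreement has a limit, and a nonzero limit would force a bounded quantity to drift linearly in time. The argument also allows the three linear gains of the protocol to vanish. Under the same hypotheses, a quantitative version gives stability of the disagreement in $\Hs^2$ and its exponential decay on bounded sets of initial data. The companion theorem on average consensus without disturbances is proved as well.
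\end{abstract}

\begin{IEEEkeywords}
Synchronization, Heat equation, Boundary control, Twisting algorithm, Dry friction.
\end{IEEEkeywords}

\section{Introduction}\label{sect1}

\IEEEPARstart{A}{} consensus protocol is a rule by which agents reach agreement using only data from their neighbors. The theory for finite-dimensional agents is surveyed in \cite{olfati}. For agents governed by parabolic Partial Differential Equations (PDEs), linear synchronizing controllers were designed in \cite{demetriou}.

Pilloni, Pisano, Orlov and Usai \cite{ppou} considered identical heat equations, sensed and actuated at one endpoint and linked by a fixed, undirected, connected graph. They first showed that a linear protocol yields average consensus when there is no disturbance. Their principal result, \cite[Theorem 2]{ppou}, concerns inputs corrupted by disturbances that may be unbounded but have bounded derivative. It states that the agents are synchronized by a protocol built on the twisting algorithm \cite{levant}, provided that the gains dominate the derivative bound and that the closed loop has a regular solution. The design extends that of Pisano and Orlov \cite{po} for a single heat equation.

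Later work treats networks of wave equations \cite{aguilar}, cooperative output regulation \cite{deutscher}, input-output criteria for linear networks \cite{xia}, and disturbance observers \cite{bi}. These papers study other protocols, and we know of no proof of \cite[Theorem 2]{ppou} besides the original one.

That proof starts from an energy $V$ whose derivative is only negative semi-definite. Most of the work goes into repairing this. On each sublevel set $\{V\le R\}$, a second functional $V+\kappa_R\bar V$ with a cross term is introduced and bounded from both sides. Four sign-indefinite terms in its derivative are then estimated, and $\kappa_R$ is fitted to three smallness conditions. A norm-equivalence lemma, which rests on a lemma of \cite{po}, transfers the decay to the state.

The present paper proves the theorem with $V$ alone. The energy inequality says that the boundary disagreement $y(t)$ travels along a curve of finite length, so it has a limit. If the limit were nonzero, one entry of $y$ would eventually stay positive and another negative. The protocol would then drive the boundary heat fluxes of those two agents apart at a linear rate, which bounded energy does not allow. Hence $y\to0$, and $V\to0$ follows by monotonicity. The argument has no small parameter. It also does not need the linear terms of the protocol, whose gains are required to be positive in \cite{ppou}.

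The energy $V$ and the computation of its derivative are taken from \cite{ppou,po}, and are reproduced in full. Deducing convergence from an integrable velocity is a familiar device for oscillators with dry friction; see \cite{aac}, and \cite{bcd} for dry friction in wave equations. The contribution here is to combine this device with the drift of the flux, so that the second functional becomes unnecessary.

Section~\ref{sect2} fixes the notation and records three elementary facts. Section~\ref{sect3} treats average consensus. Section~\ref{sect4}, which does not use that result, proves the synchronization theorem, and Section~\ref{sect5} concludes. The decay rate is derived in the Appendix.

\section{Preliminaries and Notation}\label{sect2}

\subsection{Norms and the sign function}

The $l_p$-norm on $\rea^N$ is $\|\cdot\|_p$, and $1_N$ is the all-ones vector. We write $\Hs^r$ for the Sobolev space of $\rea^N$-valued functions on $(0,1)$ with norm $\|f\|_{\Hs^r}^2=\sum_{k=0}^r\int_0^1\|f^{(k)}(\xi)\|_2^2\,d\xi$. For any seminorm $|\cdot|$ on $\rea^N$ and any $f\in\Hs^1$, integrating $f'$ and applying the Cauchy--Schwarz inequality gives
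\begin{equation}\label{ftc}
|f(\vs)-f(\vs')|\le\Big(\int_0^1|f'(\xi)|^2d\xi\Big)^{1/2},\qquad \vs,\vs'\in[0,1].
\end{equation}

For $x\in\rea^N$, the set $\Sign(x)$ consists of all $s\in[-1,1]^N$ with $s_i=x_i/|x_i|$ whenever $x_i\ne0$. If $y(t)\in\rea^N$ is locally absolutely continuous, then so is $\|y(t)\|_1$, and for almost every $t$
\begin{equation}\label{chain}
\frac{d}{dt}\|y(t)\|_1=s^T\dot y(t)\qquad\text{for all } s\in\Sign(y(t)).
\end{equation}
Indeed, let both $y$ and $\|y\|_1$ be differentiable at $t$. The function $\tau\mapsto\|y(\tau)\|_1-s^Ty(\tau)$ is nonnegative and vanishes at $t$, so its derivative there is zero.

\subsection{The communication graph}

Throughout, $N\ge2$ agents are the vertices of a fixed, undirected, connected graph with Laplacian matrix $\Lap$. This matrix is symmetric, and $x^T\Lap x$ is the sum of $(x_i-x_j)^2$ over the edges. Thus $\Lap$ is positive semi-definite, its kernel is spanned by $1_N$, and $1_N^T\Lap=0$. Put
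\[
|x|_\Lap=\sqrt{x^T\Lap x},\qquad
\|f\|_\Lap^2=\int_0^1|f(\xi)|_\Lap^2\,d\xi,\qquad
\Lap_C=I-\tfrac1N1_N1_N^T .
\]
The four quantities
\begin{equation}\label{equiv}
|x|_\Lap,\qquad \|\Lap x\|_1,\qquad \|\Lap_Cx\|_2,\qquad \max_{i,j}|x_i-x_j|
\end{equation}
are norms on the finite-dimensional space $\rea^N/\mathrm{span}(1_N)$. Each is therefore bounded by a constant multiple of any other.

The letter $C$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on the graph and on the parameters $\theta,\Pi,a,b,W_1,W_2,W_3$ introduced below.

\section{Average consensus for the unperturbed network}\label{sect3}

The vector $Q(\vs,t)\in\rea^N$ of the agents' states, with $\vs\in(0,1)$ and $t\ge0$, obeys
\begin{equation}\label{heat}
Q_t=\theta Q_{\vs\vs},\qquad Q_\vs(0,t)=0,\qquad Q(\cdot,0)=Q_0,
\end{equation}
where $\theta>0$. In this section the flux at the controlled end is given by the linear protocol
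\begin{equation}\label{lin}
Q_\vs(1,t)=-\Lap Q(1,t).
\end{equation}

\begin{myass}\label{ass1}
{\it $Q_0\in\Hs^2$, $Q_0'(0)=0$ and $Q_0'(1)=-\Lap Q_0(1)$.}
\end{myass}

These conditions describe the domain of the nonnegative self-adjoint operator $f\mapsto-\theta f''$ associated with the closed form $\theta(\|f'\|_{\Hs^0}^2+|f(1)|_\Lap^2)$ on $\Hs^1$. By the Hille--Yosida theorem \cite[Theorem 7.4]{brezis}, problem \eqref{heat}--\eqref{lin} has a unique solution $Q\in C^1([0,\infty);\Hs^0)$ with values in that domain.

The next statement contains \cite[Theorem 1]{ppou}. It is included for completeness, and its proof is the standard energy argument.

\begin{mythm}\label{thm1}
Let $Q$ solve \eqref{heat}--\eqref{lin} on a fixed, undirected, connected graph under Assumption~\ref{ass1}, and let $Q^*=\frac1N\int_0^11_N^TQ_0(\xi)\,d\xi$. There is $\mu>0$, depending only on $\theta$ and the graph, such that
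\begin{equation}\label{averate}
\|Q(\cdot,t)-Q^*1_N\|_{\Hs^2}\le\sqrt2\,e^{-\mu t}\,\|Q_0-Q^*1_N\|_{\Hs^2},\qquad t\ge0.
\end{equation}
In particular, the system is stable in $\Hs^2$, and $Q(\vs,t)\to Q^*1_N$ uniformly in $\vs$.
\end{mythm}

\begin{pf}{Theorem~\ref{thm1}}
Since $1_N^T\Lap=0$, the total heat $\int_0^11_N^TQ\,d\xi$ is conserved. Hence $X=Q-Q^*1_N$ is a solution with zero total heat. By \eqref{ftc} and \eqref{equiv}, at a fixed time any two of the numbers $X_i(\vs,t)$ differ by at most $C(\|X_\vs\|_{\Hs^0}+|X(1,t)|_\Lap)$. Their average over $i$ and $\vs$ is zero, so each of them obeys the same bound in modulus. Integration by parts now gives, for some $\mu>0$,
\[
\frac12\frac{d}{dt}\|X\|_{\Hs^0}^2=-\theta\|X_\vs\|_{\Hs^0}^2-\theta|X(1,t)|_\Lap^2\le-\mu\|X\|_{\Hs^0}^2 .
\]
Thus $\|X(\cdot,t)\|_{\Hs^0}\le e^{-\mu t}\|X(\cdot,0)\|_{\Hs^0}$. The quotient $(X(\cdot,t+h)-X(\cdot,t))/h$ is also a solution with zero total heat. Letting $h\downarrow0$, we obtain the same estimate for $X_t=\theta X_{\vs\vs}$. Moreover $\|X_\vs\|_{\Hs^0}\le\|X_{\vs\vs}\|_{\Hs^0}$ by \eqref{ftc}, because $X_\vs(0,t)=0$. This proves \eqref{averate}. Stability follows from $\|Q^*1_N\|_{\Hs^2}\le\|Q_0\|_{\Hs^0}$, and uniform convergence from \eqref{ftc}.
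\end{pf}

\section{Robust synchronization for the perturbed network}\label{sect4}

Condition \eqref{lin} is now replaced by
\begin{equation}\label{bc}
Q_\vs(1,t)=U(t)+\Psi(t),
\end{equation}
where $U$ is the control and $\Psi$ is an unknown disturbance.

\begin{myass}\label{ass2}
{\it $\Psi$ is locally absolutely continuous, with $\|\dot\Psi(t)\|_\infty\le\Pi$ for almost every $t$. The initial function $Q_0\in\Hs^2$ satisfies $Q_0'(0)=0$ and $Q_0'(1)=\Psi(0)$.}
\end{myass}

In terms of the boundary disagreement
\[
y(t)=\Lap Q(1,t),
\]
the protocol of \cite{ppou} is $U(0)=0$ and
\begin{equation}\label{prot}
\dot U=-as_1-bs_2-W_1y-W_2\dot y-W_3Q_t(1,t),\qquad s_1\in\Sign(y),\quad s_2\in\Sign(\dot y).
\end{equation}
Every Filippov solution satisfies \eqref{prot} almost everywhere for some selections $s_1(t)$, $s_2(t)$, and nothing more about these selections will be used. As in \cite[Assumption 3]{ppou}, solvability of the closed loop is a hypothesis.

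\begin{myass}\label{ass3}
{\it $(Q,U)$ is a solution of \eqref{heat}, \eqref{bc}, \eqref{prot} on $[0,\infty)$ whose time derivative $Z(\cdot,t)=Q_t(\cdot,t)\in\Hs^2$ solves
\begin{equation}\label{aux}
Z_t=\theta Z_{\vs\vs},\qquad Z_\vs(0,t)=0,\qquad Z_\vs(1,t)=\dot U(t)+\dot\Psi(t).
\end{equation}}
\end{myass}

Solutions are meant in the usual strong sense: $U$ and the $\Hs^0$-valued functions $Q$, $Z$ are locally absolutely continuous on $[0,\infty)$, and the stated relations hold for almost every $t$. By \eqref{aux}, $Z$ is then locally integrable in $\Hs^2$, so $Q$ is locally absolutely continuous in $\Hs^2$. In particular, \eqref{heat} and \eqref{bc} hold for all $t$, and $y$ is locally absolutely continuous with $\dot y=\Lap Z(1,t)$. The further hypotheses of \cite{ppou}, namely $\Hs^4$ regularity, $\Psi\in C^2$ and uniqueness, are not needed.

The gains are chosen so that
\begin{equation}\label{tuning}
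a>b+\Pi,\qquad b>\Pi,\qquad W_1,W_2,W_3\ge0.
\end{equation}
These are the conditions of \cite{ppou}, except that $W_1,W_2,W_3$ may be zero. The energy of \cite{ppou}, divided by $\theta$, and the part of its dissipation that we keep are
\begin{equation}\label{VD}
V=a\|y\|_1+\frac{W_1}{2}\|y\|_2^2+\frac1{2\theta}\|Z\|_\Lap^2,\qquad
D=(b-\Pi)\|\dot y\|_1+\|Z_\vs\|_\Lap^2 .
\end{equation}
Their basic properties are collected first.

\begin{mylem}\label{lem1}
Let Assumptions~\ref{ass2} and~\ref{ass3} and conditions \eqref{tuning} hold. Then $V$ is locally absolutely continuous, and
\begin{align}
\dot V&\le-D &&\text{for almost every } t,\label{diss}\\
\|Z\|_\Lap&\le C\big(D+\sqrt D\big) &&\text{for almost every } t,\label{Zb}\\
|Q(\vs,t)|_\Lap+|Q_\vs(\vs,t)|_\Lap&\le C\big(V+\sqrt V\big) &&\text{for all } \vs\in[0,1],\ t\ge0.\label{Qb}
\end{align}
\end{mylem}

\begin{pf}{Lemma~\ref{lem1}}
$V$ inherits local absolute continuity from $y$ and $Z$. By \eqref{aux} and integration by parts,
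\[
\frac1{2\theta}\frac{d}{dt}\|Z\|_\Lap^2=\int_0^1Z^T\Lap Z_{\vs\vs}\,d\vs=\dot y^T(\dot U+\dot\Psi)-\|Z_\vs\|_\Lap^2 .
\]
By \eqref{chain}, the other two terms of $V$ have derivative $\dot y^T(as_1+W_1y)$. Adding, and inserting \eqref{prot},
\[
\dot V=-b\|\dot y\|_1+\dot y^T\dot\Psi-W_2\|\dot y\|_2^2-W_3|Z(1,t)|_\Lap^2-\|Z_\vs\|_\Lap^2\le-D .
\]
Next, apply \eqref{ftc} to $Z$, to $Q_\vs$ and to $Q$, recalling that $Q_\vs(0,t)=0$ and $Q_{\vs\vs}=Z/\theta$:
\begin{gather*}
|Z(\vs,t)|_\Lap\le|Z(1,t)|_\Lap+\|Z_\vs\|_\Lap,\\
|Q_\vs(\vs,t)|_\Lap\le\theta^{-1}\|Z\|_\Lap,\qquad
|Q(\vs,t)|_\Lap\le|Q(1,t)|_\Lap+\theta^{-1}\|Z\|_\Lap .
\end{gather*}
By \eqref{equiv}, $|Z(1,t)|_\Lap\le C\|\dot y\|_1$ and $|Q(1,t)|_\Lap\le C\|y\|_1$. This gives \eqref{Zb} and \eqref{Qb}.
\end{pf}

The main result, which contains \cite[Theorem 2]{ppou}, can now be proved.

\begin{mythm}\label{thm2}
Consider the network \eqref{heat}, \eqref{bc} on a fixed, undirected, connected graph, driven by the protocol \eqref{prot} with gains satisfying \eqref{tuning}. Under Assumptions~\ref{ass2} and~\ref{ass3},
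\begin{equation}\label{sync}
\lim_{t\to\infty}\ \max_{i,j}\ \max_{\vs\in[0,1]}|Q_i(\vs,t)-Q_j(\vs,t)|=0 .
\end{equation}
\end{mythm}

\begin{pf}{Theorem~\ref{thm2}}
\emph{Step 1: $y$ has a limit.} By \eqref{diss}, $V$ is nonincreasing and $\int_0^\infty D\,dt\le V(0)$. Since $b>\Pi$, the derivative $\dot y$ is integrable on $[0,\infty)$, so $y(t)$ converges.

\emph{Step 2: the limit is zero.} Consider the corrected boundary flux
\begin{equation}\label{P}
P(t)=Q_\vs(1,t)+W_2y(t)+W_3Q(1,t).
\end{equation}
As $V$ is bounded, all differences $P_i-P_j$ are bounded, by \eqref{Qb}, \eqref{equiv} and $a\|y\|_1\le V$. By \eqref{bc} and \eqref{prot}, $\dot P=-as_1-bs_2-W_1y+\dot\Psi$. Therefore
\begin{equation}\label{drift}
\dot P_i-\dot P_j\le-2(a-b-\Pi)<0\qquad\text{for almost every $t$ with } y_i(t)>0>y_j(t).
\end{equation}
The entries of $y$ sum to zero. If its limit were nonzero, there would thus be indices $i,j$ with $y_i(t)>0>y_j(t)$ for all large $t$. Then \eqref{drift} would give $P_i-P_j\to-\infty$, a contradiction.

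\emph{Step 3: $V\to0$.} Since $D$ is integrable, there are times $t_k\to\infty$ at which \eqref{Zb} holds and $D(t_k)\to0$. Hence $\|Z(\cdot,t_k)\|_\Lap\to0$, and Step 2 gives $V(t_k)\to0$. As $V$ is nonincreasing, $V(t)\to0$. Now \eqref{sync} follows from \eqref{Qb} and \eqref{equiv}.
\end{pf}

\begin{myrem}\label{rem1}
The flux is implicit in \cite{ppou}, whose cross term $\int_0^1y^TZ\,d\xi$ equals $\theta y^TQ_\vs(1,t)$. Differentiating this product creates the sign-indefinite terms that have to be absorbed there. Once $y$ is known to converge, the factor $y$ can be dropped, and the derivative of the flux is read directly from the protocol.
\end{myrem}

\begin{myrem}\label{rem2}
Each inequality on $a$ and $b$ has its own task: $b>\Pi$ makes $y$ converge, and $a>b+\Pi$ makes the limit zero. When $W_1=0$, the second inequality cannot be relaxed. Let $N=2$, $x=[1,-1]^T$ and $a=\kappa(b+\Pi)$ with $0\le\kappa\le1$. For the admissible disturbance $\Psi(t)=\kappa\Pi t\,x$, the unsynchronized state $Q\equiv x$ solves the closed loop with $U=-\Psi$, $s_1=x$ and $s_2=-\kappa x$.
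\end{myrem}

The statement of \cite[Theorem 2]{ppou} asserts only pointwise synchronization, but its proof also addresses stability and exponential decay of the disagreement $\delta=\Lap_CQ$ in the norm
\[
E(t)=\|\delta(\cdot,t)\|_{\Hs^2}+\|\delta_t(\cdot,t)\|_{\Hs^0}.
\]
These properties also follow from \eqref{drift}, again without a second functional.

\begin{mythm}\label{thm3}
Under the hypotheses of Theorem~\ref{thm2}, for every $r>0$ there are $K,\rho>0$, depending only on $r$, $\theta$, $\Pi$, the gains and the graph, such that $E(0)\le r$ implies
\begin{equation}\label{rate}
E(t)\le K\sqrt{E(0)}\;e^{-\rho t},\qquad t\ge0 .
\end{equation}
In particular, along the solutions of Assumption~\ref{ass3}, the state $(\delta,\delta_t)=(0,0)$ is globally asymptotically stable in $\Hs^2\times\Hs^0$.
\end{mythm}

\noindent{\bf Proof of Theorem~\ref{thm3}:} The proof is given in the Appendix.

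\section{Conclusion}\label{sect5}

The synchronization theorem of \cite{ppou} follows from one energy inequality and one inequality for the boundary flux. For identical heat equations on a fixed, undirected, connected graph, with disturbance derivative bounded by $\Pi$, the conditions $a>b+\Pi$ and $b>\Pi$ synchronize every solution that satisfies Assumption~\ref{ass3}. The linear gains may take any nonnegative values.

The existence of such solutions is assumed here, as it is in \cite{ppou}. Directed graphs are not covered, because the energy inequality uses the symmetry of the Laplacian.

\appendix
\begin{center}
\textbf{Proof of Theorem~\ref{thm3}}
\end{center}

We bound the energy by its loss over a time window of fixed length, in the manner of Nakao \cite{nakao}. In this proof, constants may also depend on $r$.

Since $y=\Lap\delta(1,t)$ and $\|Z\|_\Lap=\|\delta_t\|_\Lap$, we have $V\le C(E+E^2)$. Since $\theta\delta_{\vs\vs}=\delta_t=\Lap_CZ$, relations \eqref{Qb} and \eqref{equiv} give $E\le C(V+\sqrt V)$. For $E(0)\le r$ it follows that
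\begin{equation}\label{EV}
V(t)\le V(0)\le CE(0)\le C,\qquad E(t)\le C\sqrt{V(t)} .
\end{equation}
As in Step 2 of the proof of Theorem~\ref{thm2}, there is then a constant $M>0$ with $|P_i-P_j|\le M$ for all $i,j$ and all times. Fix $T>M/(a-b-\Pi)$. For $t\ge0$ put
\[
J=[t,t+T],\qquad \Delta=V(t)-V(t+T)\ge\int_JD(\tau)\,d\tau .
\]

No pair $i,j$ satisfies $y_i>0>y_j$ throughout $J$, since by \eqref{drift} the difference $P_i-P_j$ would fall by more than $2M$. Hence either each entry of $y$ is nonpositive somewhere in $J$, or each entry is nonnegative somewhere in $J$. In the first case, the positive part of each $y_i$ is at most $\int_J|\dot y_i|$ on all of $J$. In the second case, the same holds for the negative part. Because $1_N^Ty=0$, the positive parts sum to $\frac12\|y\|_1$, and so do the negative parts. In both cases,
\begin{equation}\label{window}
\max_{\tau\in J}\|y(\tau)\|_1\le2\int_J\|\dot y(\tau)\|_1\,d\tau\le\frac{2\Delta}{b-\Pi}.
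\end{equation}

Choose $\tau\in J$ at which \eqref{Zb} holds and $D(\tau)\le\Delta/T$. By \eqref{VD}, \eqref{Zb}, \eqref{window} and $\Delta\le V(0)\le C$, there is a constant $C_1>0$ such that
\[
V(t+T)\le V(\tau)\le C(\Delta+\Delta^2)\le C_1\big(V(t)-V(t+T)\big).
\]
Thus $V(t+T)\le qV(t)$ with $q=C_1/(1+C_1)<1$. Iteration and monotonicity give $V(t)\le q^{t/T-1}V(0)$. Together with \eqref{EV}, this proves \eqref{rate} with $\rho=\frac1{2T}\log\frac1q$.\hfill$\square$

\end{document}
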